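\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\npco}{\mathrm{NP}\cap\mathrm{coNP}}
\newcommand{\upco}{\mathrm{UP}\cap\mathrm{coUP}}
\newcommand{\fewp}{\mathrm{FewP}}
\newcommand{\ppoly}{\mathrm{P/poly}}

\begin{document}
\sloppy
\title{Backbones Missing Just One Variable Can Be Opaque\\
If and Only If $\p\neq\upco$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A backbone of a satisfiable boolean formula is a set of variables on which
all satisfying assignments agree. Hemaspaandra and Narv\'aez showed that if
integer factoring is hard, or more generally if $\p\neq\npco$, then some
polynomial-time recognizable set of formulas has backbones covering just
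under half of the variables, and yet large backbones are hard to find. We
show that if factoring is not in polynomial time, then there is such a set
of 3CNF formulas whose backbones cover \emph{all variables but one}, and yet
no deterministic polynomial-time algorithm always names \emph{even one}
backbone variable. This conclusion is equivalent to $\p\neq\upco$. So is the
existence of a recognizable set of uniquely satisfiable 3CNF formulas on
which no such algorithm always finds the value of a variable of its own
choosing. Assuming only $\p\neq\npco$, we show for each rational
$\alpha\in[1/2,1)$ that a backbone of density $\alpha$ can be guaranteed
while one of density above $2\alpha-1$ is hard to find. An oracle shows that
this trade-off is optimal for relativizing proofs.\\[5pt]
Key Words: structural complexity theory, backbones, unambiguous computation,
disjoint NP pairs.
\end{abstract}

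\section{Introduction}

The backbone of a formula records what all of its solutions have in common.
The notion is due to Monasson et al.~\cite{MZK99}. We use the definition of
Williams, Gomes, and Selman~\cite{WGS03}, in the following equivalent form.

\begin{definition}
A variable of a boolean formula $F$ is \emph{unfrozen} if two satisfying
assignments of $F$ give it different values. If $F$ is satisfiable, its
other variables are \emph{frozen}, and a \emph{backbone} of $F$ is any set
of frozen variables. A backbone is \emph{nontrivial} if it is nonempty. The
\emph{value} of a frozen variable is the value it has in the satisfying
assignments.
\end{definition}

For instance, in
$(x_1\lor x_2)\land(x_1\lor\overline{x_2})\land\overline{x_3}$ only $x_2$ is
unfrozen, so the largest backbone is $\{x_1,x_3\}$. A formula like this one,
with exactly one unfrozen variable, has exactly two solutions, and they
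differ in a single bit.

Suppose that a quick inspection of a formula assures us that it has a large
backbone. Can we then produce one? Hemaspaandra and
Narv\'aez~\cite[Theorems 2.3 and 2.4]{HN17} showed that in general we
cannot, provided $\p\neq\npco$, and so in particular provided factoring is
hard. For each $\epsilon\in(0,1]$ they build a set in $\p$ of satisfiable
formulas with backbones containing $(50-\epsilon)\%$ of the variables, on
which no polynomial-time algorithm always finds a backbone containing
$2\epsilon\%$ of the variables. They also show that a designated backbone
can be easy to find while its value is hard to compute.

Their formulas have two halves, and a hard question decides which half holds
the backbone. That mechanism cannot get past one half. It leaves open whether
backbones become visible once they make up most of a formula.

We show that, if factoring is hard, they need not. There is then an easily
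recognized set of 3CNF formulas, each with exactly one unfrozen variable, on
which no deterministic polynomial-time algorithm can always name a frozen
variable. None of the three parameters can be improved. If there is no
unfrozen variable then any variable will do; the empty backbone is always
available; and the frozen variables of a 2CNF formula can be found with a
2SAT algorithm. The exact condition for such a set to exist is
$\p\neq\upco$, and the same condition governs the extreme form of the value
problem.

That condition follows from the hardness of factoring, but it is not known
to follow from $\p\neq\npco$. So we also ask what the latter assumption
gives. It lets us guarantee backbone density $\alpha$, for any rational
$\alpha\in[1/2,1)$, while making every density above $2\alpha-1$ hard to
find. In particular, a full half of the variables can be frozen while no
frozen variable can be found. Relative to an oracle, $\p\neq\npco$ holds and
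this trade-off cannot be improved. Thus the threshold of one half is a real
limit on relativizing proofs from that assumption. Either of $\p\neq\fewp$
and $\npco\not\subseteq\ppoly$ removes the limit, and lets us hide a backbone
containing $n-n^\epsilon$ of the $n$ variables.

Section~\ref{s:results} states and proves the results.
Section~\ref{s:related} then discusses earlier work and the origins of the
techniques, and Section~\ref{s:conclusions} concludes. The oracles are built
in an appendix.

\section{Results}\label{s:results}

Section~\ref{ss:core} treats deterministic, worst-case hardness.
Section~\ref{ss:frequency} considers how often an algorithm must fail, both
over its inputs and over its coin flips.

\subsection{Core Results}\label{ss:core}

A \emph{recognizable family} is a set $A\in\p$ of satisfiable formulas, each
having at least two variables. We write $n(F)$, or just $n$, for the number
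of variables of $F$, and $|F|$ for its length. A 3CNF formula has at most
three literals per clause. The classes UP~\cite{Val76} and FewP~\cite{AR88}
consist of the sets accepted by NP machines that have, respectively, at most
one and at most polynomially many accepting paths on each input.

Our main result is the following.

\begin{theorem}\label{t:main}
The following are equivalent.
\begin{enumerate}
\item $\p\neq\upco$.
\item There is a recognizable family $A$ of 3CNF formulas such that
 \begin{enumerate}
 \item each $F\in A$ has exactly one unfrozen variable, and so has a
 backbone of size $n(F)-1$; and
 \item no polynomial-time function outputs, on each $F\in A$, a nontrivial
 backbone of $F$.
 \end{enumerate}
\item There is a recognizable family $A'$ of 3CNF formulas such that
 \begin{enumerate}
 \item each $F\in A'$ has exactly one satisfying assignment, so every set of
 its variables is a backbone; and
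 \item no polynomial-time function outputs, on each $F\in A'$, some variable
 of $F$ together with its value.
 \end{enumerate}
\end{enumerate}
All three hold if integer factoring is not in deterministic polynomial time.
\end{theorem}

We next turn to weaker assumptions. A \emph{separator} for disjoint sets
$B_0,B_1$ is a set that contains one of them and is disjoint from the other.
If $B\in(\npco)-\p$, then $B$ and $\overline B$ are disjoint NP sets with no
separator in $\p$. Such sets also exist if $\p\neq\mathrm{UP}$~\cite{GS88}.

\begin{theorem}\label{t:tradeoff}
Suppose that some two disjoint NP sets have no separator in $\p$, as is the
case if $\p\neq\npco$. For each rational $\alpha\in[1/2,1)$ there is a
recognizable family $A$ of 3CNF formulas such that:
\begin{enumerate}
\item Each $F\in A$ has a backbone of size at least $\alpha\,n(F)$.
\item No polynomial-time function outputs, on each $F\in A$, a backbone of
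size greater than $(2\alpha-1)\,n(F)$.
\end{enumerate}
\end{theorem}

The case $\alpha=1/2$ implies Theorems 2.3 and 2.4 of~\cite{HN17}, with one
family serving for every $\epsilon$. Two other assumptions bring us much
closer to Theorem~\ref{t:main}.

\begin{theorem}\label{t:almost}
Suppose that $\p\neq\fewp$, or that some two disjoint NP sets have no
separator in $\ppoly$ (as is the case if $\npco\not\subseteq\ppoly$). For
each $\epsilon\in(0,1)$ there is a recognizable family $A$ of 3CNF formulas
such that:
\begin{enumerate}
\item Each $F\in A$ has a backbone of size at least $n(F)-n(F)^\epsilon$.
\item No polynomial-time function outputs, on each $F\in A$, a nontrivial
backbone.
\end{enumerate}
\end{theorem}

The last theorem of this subsection explains why Theorem~\ref{t:tradeoff}
stops where it does. Formulas are relativized in the usual way. An
\emph{$O$-formula} may use connectives $O(\theta_1,\ldots,\theta_j)$, which
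are true when the string of values of $\theta_1,\ldots,\theta_j$ belongs to
the oracle $O$.

\begin{theorem}\label{t:oracle}
For each $c\in\{1,2\}$ there is an oracle $O$ such that:
\begin{enumerate}
\item $\p^O\neq\np^O$ if $c=1$, and $\p^O\neq\np^O\cap\conp^O$ if $c=2$.
\item Let $A\in\p^O$ be a set of satisfiable $O$-formulas, and let $u$ be a
polynomial-time function (without oracle) such that each $F\in A$ has at
most $u(F)$ unfrozen variables. Then some function computable in polynomial
time with oracle $O$ outputs, on each $F\in A$, a backbone of size at least
$n(F)-c\,u(F)$.
\end{enumerate}
\end{theorem}

Take $c=2$. The choice $u=\lfloor(1-\alpha)n\rfloor$ yields backbones of size
at least $(2\alpha-1)n$, which matches Theorem~\ref{t:tradeoff}. The choice
$u=\lceil n/2\rceil-1$ shows that, relative to this oracle, a frozen variable
can be found as soon as a strict majority of the variables is guaranteed to
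be frozen. The case $c=1$, with $u=n-1$, shows that no relativizing proof
from $\p\neq\np$ can hide all the frozen variables of a recognizable family
whose members have nontrivial backbones.

\medskip
We now prove the first three theorems. The fourth is proved in the appendix.
One convention takes care of membership in $\p$ throughout. Each family will
consist of formulas $F_\tau$ built in polynomial time from a parameter string
$\tau$, where the legal $\tau$ form a set in $\p$. We include $\tau$ as a
subscript in the name of every variable of $F_\tau$. To test whether a
formula is in the family, read off $\tau$, check that it is legal, rebuild
$F_\tau$, and compare.

\begin{proof}[Proof of Theorem~\ref{t:main}]
We first derive statements 2 and 3 together from statement 1. The obstacle
is that a 3CNF formula needs auxiliary variables to carry out a computation,
and an algorithm wins if it can be sure that even one of them is frozen. So
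every variable must be a candidate for being the unfrozen one. We use two
copies of a computation. Normally just one copy runs, and it picks the
unfrozen variable from the idle copy. When the unfrozen variable is to be the
switch between the copies, both of them run.

\medskip\noindent\textbf{The underlying computation.}
Fix $B\in(\upco)-\p$. From $x$ we can build in polynomial time a circuit that
accepts exactly one input: the bit saying whether $x\in B$, followed by the
unique accepting path of the corresponding machine, canonically padded.
Introducing a variable for each gate gives a 3CNF formula $\varphi_x$, with
$L$ variables say, that has exactly one satisfying assignment
$w\in\{0,1\}^L$. The first bit of $w$ tells whether $x\in B$.

Let $q=2^k$ be the least power of two with $q\geq256$ and $q\geq(2k+1)L$.
Then $q=O(L^2)$. Let $Q=\{0,1\}^k\times\{0,1\}^k$. Given a $2k\times L$
matrix $H$ over $\mathrm{GF}(2)$, we view $Hw$ as an element of $Q$. Add the
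following variables to $\varphi_x$:
\begin{itemize}
\item $2kL$ variables for the partial sums in the product $Hw$;
\item for each nonempty binary string $a$ of length at most $k$, variables
$r_a$ and $r'_a$, saying that the first, respectively second, half of $Hw$
begins with $a$;
\item a flag $f$.
\end{itemize}
Each new variable other than $f$ is a function of at most two earlier ones,
and we add clauses of width at most three that define it. The total number
of variables is
\[
\ell=(2k+1)L+(4q-4)+1\leq5q,
\]
and it does not depend on $H$.

The formulas we are aiming for use a different set of variables. For
$b\in\{0,1\}$, let $Y_b$ contain a variable $y_b[\lambda]$ for each of the
$2\ell$ literals $\lambda$ over the variables above. Let $s$ be one more
variable, and put
\[
V=\{s\}\cup Y_0\cup Y_1,\qquad |V|=4\ell+1\leq21q.
\]

Let $T\colon Q\to V$ be any function, given as a table. We define the flag by
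adding, for each $(a,a')\in Q$, the clause
$\neg r_a\lor\neg r'_{a'}\lor f$ if $T(a,a')=s$, and the clause
$\neg r_a\lor\neg r'_{a'}\lor\neg f$ otherwise. We remove repeated literals
from clauses, and replace each unit clause $\lambda$ by
$(\lambda\lor z)\land(\lambda\lor\neg z)$, where $z$ is another of the $\ell$
variables. Call the resulting formula $\psi$. Each of its clauses has two or
three distinct literals, and it has exactly one satisfying assignment
$\sigma$. Define the \emph{target} to be
\[
t=T(Hw)\in V.
\]
Under $\sigma$, the only $(a,a')\in Q$ for which $r_a$ and $r'_{a'}$ are both
true is $Hw$, and $f$ is true exactly when $t=s$.

\medskip\noindent\textbf{The family for statement 2.}
The formula $F(x,H,T)$ has variable set $V$. For each $b\in\{0,1\}$ it has
the following clauses, which we say have \emph{index} $b$. Here $(s\neq b)$
denotes the literal $s$ if $b=0$ and $\neg s$ if $b=1$, and $z$ ranges over
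the variables of $\psi$.
\begin{enumerate}
\item[(C1)] $(s\neq b)\lor y_b[z]\lor y_b[\neg z]$, for each $z$.
\item[(C2)] $\neg y_b[z]\lor\neg y_b[\neg z]$, for each $z$.
\item[(C3)] $\bigvee_{\lambda\in C}\neg y_b[\neg\lambda]$, for each clause
$C$ of $\psi$.
\item[(C4)] $\neg y_b[r_a]\lor\neg y_b[r'_{a'}]$, whenever $T(a,a')\in Y_b$.
\item[(C5)] $\neg y_b[r_a]\lor\neg y_b[r'_{a'}]\lor\neg v$, whenever
$T(a,a')\in Y_{1-b}$ and $v\in Y_{1-b}-\{T(a,a')\}$.
\item[(C6)] $\neg y_b[f]\lor y_{1-b}[z]\lor y_{1-b}[\neg z]$, for each $z$.
\end{enumerate}
This is a 3CNF formula of size polynomial in $|x|$, and by (C1) every member
of $V$ occurs in it. Let $A$ consist of all the formulas $F(x,H,T)$.

\medskip\noindent\textbf{The target is the only unfrozen variable.}
Say that an assignment makes $Y_b$ \emph{active} if it gives each
$y_b[\lambda]$ the value $\sigma(\lambda)$. We claim that the satisfying
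assignments of $F(x,H,T)$ are exactly the following two.
\begin{itemize}
\item If $t\in Y_{1-b}$: $s=b$, the set $Y_b$ is active, all of
$Y_{1-b}-\{t\}$ is false, and $t$ has either value.
\item If $t=s$: both $Y_0$ and $Y_1$ are active, and $s$ has either value.
\end{itemize}

Consider a satisfying assignment, and let $b$ be the value of $s$. By (C1)
and (C2), $Y_b$ encodes an assignment to the variables of $\psi$. By (C3)
that assignment satisfies $\psi$, so $Y_b$ is active. By (C4), $t\notin Y_b$.
If $t\in Y_{1-b}$, then (C5) makes all of $Y_{1-b}-\{t\}$ false. If $t=s$,
then $y_b[f]$ is true, so (C6) of index $b$, with (C2) and (C3) of index
$1-b$, makes $Y_{1-b}$ active. Thus the assignment is one of those listed.

Conversely, take a listed assignment, and suppose first that $t\in Y_{1-b}$.
Among the clauses of index $b$, (C1)--(C3) hold because $Y_b$ is active.
Clauses (C4) and (C5) could fail only for $(a,a')=Hw$. For that pair there is
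no clause (C4), and the clauses (C5) hold because $Y_{1-b}-\{t\}$ is false.
Clauses (C6) hold because $y_b[f]$ is false. Among the clauses of index
$1-b$, (C1) holds because $s=b$, and (C6) holds because $Y_b$ is active. Each
of (C2)--(C5) contains the negations of two distinct variables of $Y_{1-b}$,
and at most one variable of $Y_{1-b}$ is true, so these hold as well.

If instead $t=s$, then (C1)--(C3) and (C6) hold because both sets are active.
Clauses (C4) and (C5) hold because none of them has $(a,a')=Hw$. This proves
the claim, and with it 2(a).

\medskip\noindent\textbf{The family for statement 3.}
Now allow only tables $T\colon Q\to Y_0\cup Y_1$. Obtain $F'(x,H,T)$ from
$F(x,H,T)$ by adding, for each $b$, the clauses
\begin{enumerate}
\item[(C7)] $\neg y_b[r_a]\lor\neg y_b[r'_{a'}]\lor T(a,a')$, whenever
$T(a,a')\in Y_{1-b}$.
\end{enumerate}
Let $A'$ consist of these formulas. Suppose $t\in Y_{1-b}$. Both assignments
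listed above satisfy the new clauses of index $1-b$, again because at most
one variable of $Y_{1-b}$ is true. They satisfy those of index $b$ exactly
when $t$ is true. So $F'(x,H,T)$ has a unique satisfying assignment, which
proves 3(a). In that assignment $s=b$, and $t$ is the only true variable of
$Y_{1-b}$.

\medskip\noindent\textbf{One correct answer rules out a target.}
Suppose that 2(b) fails for $A$, or that 3(b) fails for $A'$. Put $W=V$ in
the first case and $W=Y_0\cup Y_1$ in the second. In both cases we have the
following.
\begin{quote}
$(*)$ Given $x$, $H$, and $T\colon Q\to W$, we can find in polynomial time
an element of $W$ different from $T(Hw)$.
\end{quote}
In the first case, any frozen variable of $F(x,H,T)$ will do. In the second,
suppose we are told that the variable $v$ of $F'(x,H,T)$ has value $e$. If
$v=s$, then $t\notin Y_e$, and we return any member of $Y_e$. If $v\neq s$
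and $e=0$, we return $v$. If $v\in Y_i$ and $e=1$, we return any other member
of $Y_i$, since $v$ would be false if that member were the target.

\medskip\noindent\textbf{Ruling out a target rules out a prefix.}
Let $\mathcal R$ be a set of $22q$ binary strings of a common length
$j\leq L$. We use $(*)$ to find a member of $\mathcal R$ that is not a prefix
of $w$.

First we choose a $2k\times j$ matrix $H_0$ one row at a time, so that each
row distinguishes at least half of the pairs from $\mathcal R$ that the
earlier rows did not. To find such a row, group those pairs by the last
position in which their two members differ. Choose the entries of the row
from left to right. Once entries $1,\ldots,i-1$ are fixed, each pair in group
$i$ is distinguished by exactly one choice of entry $i$, whatever the later
entries are. Take a choice that serves at least half of the group.

At most $\binom{22q}{2}/q^2<242<q$ pairs remain undistinguished. Hence $H_0$
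takes at least $22q-q\geq|W|$ different values on $\mathcal R$. We can
therefore choose $T\colon Q\to W$ so that $\pi\mapsto T(H_0\pi)$ maps
$\mathcal R$ onto $W$. Extend $H_0$ by zero columns to a $2k\times L$ matrix
$H$, and use $(*)$ to get $v\in W$ with $v\neq T(Hw)$. Some
$\pi\in\mathcal R$ has $T(H_0\pi)=v$. This $\pi$ is not a prefix of $w$,
because the length-$j$ prefix of $w$ is sent by $H_0$ to $Hw$.

\medskip\noindent\textbf{Ruling out prefixes decides $B$.}
Start with the list containing only the empty string. For $j=1,\ldots,L$,
replace each string on the list by its two one-bit extensions. Then, as long
as the list has at least $22q$ members, apply the previous step to $22q$ of
them and delete the string it finds. The list always has fewer than $44q$
members, so $(*)$ is used at most $44qL$ times. A prefix of $w$ is never
deleted, so the final list contains $w$. We identify $w$ by evaluating
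$\varphi_x$ on each member, and read its first bit. Thus $B\in\p$, a
contradiction. This proves 2(b) and 3(b).

\medskip\noindent\textbf{The converses.}
Suppose $\p=\upco$, and let $A$ be any recognizable family whose members have
at most one unfrozen variable. Call a satisfying assignment \emph{minimal} if
changing any single true variable to false makes it unsatisfying. This can be
tested in polynomial time. Each $F\in A$ has either one satisfying assignment
or two that differ in one bit, so it has exactly one minimal satisfying
assignment. Guessing that assignment shows that
\[
\{(F,v)\mid F\in A\text{ and $v$ is true in the minimal satisfying
assignment of }F\}
\]
is in $\upco$, and hence in $\p$. So we can compute the assignment in
polynomial time. Trying all single-bit changes to it reveals the unfrozen
variable, if there is one. We then know every frozen variable and its value,
and there is at least one since $n(F)\geq2$. So statements 2 and 3 both fail.

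\medskip\noindent\textbf{Factoring.}
The set of pairs $(a,b)$ such that the integer $a\geq2$ has a prime factor at
most $b$ is in $\upco$: guess the sorted prime factorization of $a$ and check
it with a polynomial-time primality test~\cite{AKS04}. If this set is in
$\p$, binary search factors integers in polynomial time.
\end{proof}

Theorems~\ref{t:tradeoff} and~\ref{t:almost} rest on a formula that is either
entirely frozen or entirely unfrozen.

\begin{lemma}\label{l:block}
For each $D\in\np$ there is a polynomial $p\geq1$ with the following
property. Given $x$ and an integer $m\geq p(|x|)$, we can build in time
polynomial in $|x|+m$ a satisfiable 3CNF formula $G_D(x,m)$ with exactly $m$
variables, all of which are frozen if $x\notin D$, and none of which is
frozen if $x\in D$.
\end{lemma}

\begin{proof}
The following problem is NP-complete~\cite{Lov73,Sch78}: given a set of
vertices and a list of triples of vertices (repetitions within a triple are
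allowed), decide whether the vertices can be 2-colored so that no triple is
monochromatic. Reduce $x$ to an instance of it. Use a variable $s$, a
variable $y_v$ for each vertex $v$, and a variable $a_e$ for each triple $e$.
Add isolated vertices, at least one, to bring the number of variables to $m$.
The clauses are $\neg y_v\lor s$ for each vertex $v$, and
\[
\neg y_{v_1}\lor\neg y_{v_2}\lor\neg y_{v_3},\qquad
\neg s\lor y_{v_1}\lor a_e,\qquad
\neg a_e\lor y_{v_2}\lor y_{v_3}
\]
for each triple $e=(v_1,v_2,v_3)$.

The all-false assignment is satisfying, and it is the only satisfying
assignment with $s$ false. In a satisfying assignment with $s$ true, the
$y_v$ form a proper coloring. So all variables are frozen if $x\notin D$. If
$x\in D$, take a proper coloring and its complement, and extend each by
setting $s$ true and $a_e=y_{v_2}\lor y_{v_3}$. Both assignments are
satisfying, and every variable is true in at least one of them. So no
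variable is frozen.
\end{proof}

We call these formulas \emph{blocks}. When blocks are conjoined they are
given disjoint sets of variables. A variable is then frozen in the
conjunction exactly when it is frozen in its own block.

\begin{proof}[Proof of Theorem~\ref{t:tradeoff}]
Let $B_0,B_1$ be disjoint NP sets with no separator in $\p$. Write
$\alpha=1-a/d$ with positive integers $a,d$, so that $2a\leq d$. Let
$p=p(|x|)$ be an integer bound that works in Lemma~\ref{l:block} for both
sets. Let $F_x$ be the conjunction of $G_{B_0}(x,ap)$, $G_{B_1}(x,ap)$, and
unit clauses on $(d-2a)p$ fresh variables. Let $A$ consist of all the $F_x$.

The formula $F_x$ has $n=dp$ variables. Since $x$ lies in at most one of the
two sets, at most $ap=(1-\alpha)n$ variables are unfrozen.

Suppose a polynomial-time $g$ always outputs a backbone of size greater than
$(2\alpha-1)n=(d-2a)p$. Then $g(F_x)$ contains a variable from one of the two
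blocks. If $x\in B_0$, that variable must come from the block of $B_1$. If
$x\in B_1$, then $g(F_x)$ contains no variable of the block of $B_1$. So
$\{x\mid g(F_x)\text{ meets the block of }B_1\}$ is a separator in $\p$, a
contradiction.
\end{proof}

Apart from the restriction to 3CNF, this proof relativizes, so the comparison
with Theorem~\ref{t:oracle} is a fair one. Indeed, let
$\theta(y_1,\ldots,y_{m-2})$ be an $O$-formula, possibly with dummy
variables, that is satisfiable exactly when $x\in D$. Then the following
formula serves as a block:
\[
\Bigl(\neg s\land\neg s'\land\bigwedge_i\neg y_i\Bigr)\lor
\bigl(s\land\theta(y_1\oplus s',\ldots,y_{m-2}\oplus s')\bigr).
\]

\begin{proof}[Proof of Theorem~\ref{t:almost}]
Put $d=\lceil1/\epsilon\rceil$.

\medskip\noindent\textbf{The first hypothesis.}
Let $B\in\fewp-\p$. Fix a verifier for $B$ for which each $x$ has at most $K$
witnesses, all of length $L$, where $K\geq2$ and $L$ are polynomials in
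$|x|$. Let
\[
D=\{(x,\pi)\mid\text{some witness for $x$ begins with }\pi\}.
\]
Let $m$, a polynomial in $|x|$, be an admissible block size for all $(x,\pi)$
with $|\pi|\leq L$, and put $M=(Km)^d$. For each $x$ and each set
$\mathcal R$ of $M$ strings of a common length at most $L$, put into $A$ the
formula $\bigwedge_{\pi\in\mathcal R}G_D((x,\pi),m)$.

This formula has $n=Mm$ variables. At most $K$ members of $\mathcal R$ are
prefixes of witnesses, so at most $Km=M^{1/d}\leq n^\epsilon$ variables are
unfrozen. A frozen variable identifies a member of $\mathcal R$ that is a
prefix of no witness. If we could always find one in polynomial time, then
the list procedure from the proof of Theorem~\ref{t:main}, with $M$ in place
of $22q$, would produce a polynomial-size list containing every witness for
$x$. Running the verifier on the list would put $B$ in $\p$.

\medskip\noindent\textbf{The second hypothesis.}
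Let $B_0,B_1$ be disjoint NP sets with no separator in $\ppoly$. Let $D$ be
the NP set of tuples $(x_1,\ldots,x_k,a)$ such that $a\in\{0,1\}^k$ and
$x_i\in B_{a_i}$ for all $i$. Let $m=m(j)\geq2$ be a polynomial that is an
admissible block size whenever all the $x_i$ have length $j$ and $k\leq j$.
Set $k=\lceil d\log_2m\rceil$. Then $2^k$ is polynomially bounded in $j$, and
$k\leq j$ for all large $j$. For those $j$, and all
$x_1,\ldots,x_k\in\{0,1\}^j$, put into $A$ the formula
\[
\bigwedge_{a\in\{0,1\}^k}G_D((x_1,\ldots,x_k,a),m).
\]
It has $n=2^km$ variables. At most one block is unfrozen, so at most
$m\leq n^\epsilon$ variables are unfrozen.

Suppose that a frozen variable can always be found in polynomial time, and
let $E(x_1,\ldots,x_k)\in\{0,1\}^k$ be the index of its block. Fix a large
$j$ for which $Z=(B_0\cup B_1)\cap\{0,1\}^j$ is nonempty. For $x\in Z$ define
$\chi(x)$ by $x\in B_{\chi(x)}$. On $Z^k$ we have
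\[
E(x_1,\ldots,x_k)\neq\chi(x_1)\cdots\chi(x_k).
\]

A \emph{predictor} is given by a position $i$, strings $x_h\in Z$ for
$h\neq i$, and the bits $\chi(x_h)$. On input $x$, it sets $x_i=x$ and
computes $a=E(x_1,\ldots,x_k)$. If $a_h=\chi(x_h)$ for all $h<i$, it guesses
that $\chi(x)=1-a_i$. Otherwise it abstains. Its \emph{score} on $x\in Z$ is
$1$, $-1$, or $0$ according as it is right, is wrong, or abstains.

Let $\mu$ be any distribution on $Z$, and draw $x_1,\ldots,x_k$ independently
from $\mu$. Let $\gamma_i$ be the probability that the first $i$ bits of
$E(x_1,\ldots,x_k)$ are $\chi(x_1)\cdots\chi(x_i)$. Since $\gamma_0=1$ and
$\gamma_k=0$,
\[
\sum_{i=1}^k2^{i-1}(\gamma_{i-1}-2\gamma_i)=1.
\]
So $\gamma_{i-1}-2\gamma_i\geq2^{-k}$ for some $i$. The quantity
$(\gamma_{i-1}-\gamma_i)-\gamma_i$ is the expected score on $x_i$ of the
predictor given by $i$ and the other strings. By averaging, some fixed
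predictor has expected score at least $2^{-k}$ under $\mu$.

Since $\mu$ was arbitrary, the minimax theorem gives a distribution on
predictors whose expected score is at least $2^{-k}$ on every $x\in Z$. Draw
$2(j+1)4^k$ predictors from it independently. By Hoeffding's inequality,
their total score on a given $x\in Z$ is nonpositive with probability at most
$\exp(-j-1)<2^{-j}$. So for some draw, the majority of the nonabstaining
predictors is right on every $x\in Z$. This gives polynomial-size circuits
separating $B_0$ from $B_1$, a contradiction.
\end{proof}

\subsection{Frequency of Hardness}\label{ss:frequency}

Two questions remain about how often the hardness occurs. The first is
whether an algorithm might fail on only a very thin set of formulas. The
transfer argument of~\cite[Theorems 2.5 and 2.6]{HN17} extends to our
families, even though the proof of Theorem~\ref{t:main} uses many formulas
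for each input.

\begin{theorem}\label{t:frequency}
Let $h$ be nondecreasing. Let $B$ be a set such that each polynomial-time
algorithm misclassifies at least $h(j)$ strings of length at most $j$, for
almost every $j$ (respectively, for infinitely many $j$).
\begin{enumerate}
\item If $B\in\upco$, then for each of the two families built from $B$ in the
proof of Theorem~\ref{t:main} there is a $\delta>0$ such that each
polynomial-time function fails at the corresponding task on at least
$h(\lfloor j^\delta\rfloor)$ members of length at most $j$, for almost every
$j$ (respectively, for infinitely many $j$).
\item If $B\in\npco$, the same holds for each family built from $B$ and
$\overline B$ in the proof of Theorem~\ref{t:tradeoff}.
\end{enumerate}
\end{theorem}

The second question concerns randomness. If only one of $n$ variables is
unfrozen, then a uniformly random set of $r$ variables is a backbone with
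probability $1-r/n$. Under the zero-error randomized version of our
assumption, no efficient algorithm can guarantee noticeably more than this
blind guess.

\begin{theorem}\label{t:random}
If $\upco\not\subseteq\mathrm{ZPP}$, then there is a recognizable family $A$
of 3CNF formulas, each with exactly one unfrozen variable, that has the
following property. For each probabilistic polynomial-time algorithm $g$ that
outputs a set of variables of its input, and each positive polynomial $p$,
some $F\in A$ satisfies
\[
\Pr[g(F)\text{ is a backbone of }F]<
1-\frac{\mathbb E\,|g(F)|}{n(F)}+\frac1{p(|F|)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{t:frequency} and~\ref{t:random}]
For Theorem~\ref{t:frequency}, let $g$ be any polynomial-time function. Run
the decision procedure for $B$ from the relevant proof, using $g$ as if it
were correct. Reject if $g$ returns an answer of the wrong form, or if the
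final list contains no solution of $\varphi_x$. This takes polynomial time
whether or not $g$ is correct, since in the list procedure every well-formed
answer deletes a string.

The procedure misclassifies $x$ only if $g$ fails on a formula built from
$x$, and different strings $x$ have disjoint sets of formulas. There is an
integer $d$, independent of $g$, such that for $i\geq2$ all formulas built
from strings of length at most $i$ have length at most $i^d$. So whenever the
procedure makes $h(i)$ errors up to length $i\geq 2$, the function $g$ fails
on at least $h(i)$ formulas of length at most $i^d$. Put $\delta=1/d$. For
the almost-everywhere claim take $i=\lfloor j^\delta\rfloor$, and for the
infinitely-often claim take $j=i^d$.

For Theorem~\ref{t:random}, build the family $A$ of Theorem~\ref{t:main} from
a set $B\in(\upco)-\mathrm{ZPP}$. Suppose that $g$ and $p$ violate the
displayed inequality on every $F\in A$. If $t$ is the unfrozen variable of
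$F$, then
\[
\Pr[t\in g(F)]\leq\frac1{n(F)}\sum_v\Pr[v\in g(F)]-\frac1{p(|F|)}.
\]
So some variable is more likely than $t$ to be output, by at least
$1/p(|F|)$. Run $g$ polynomially many times and take a variable that appears
most often. By Hoeffding's inequality, we can make the probability that this
variable is $t$ at most $1/(88qL)$. Use this method for each of the at most
$44qL$ calls to $(*)$. The list procedure then finds $w$ with probability at
least $1/2$. It never accepts a wrong string, because it checks candidates
against $\varphi_x$. Hence $B\in\mathrm{ZPP}$, a contradiction.
\end{proof}

\section{Related Work}\label{s:related}

The closest work is that of Hemaspaandra and Narv\'aez~\cite{HN17}. The
questions studied here, the use of two opposed NP computations in
Theorem~\ref{t:tradeoff}, and the argument for Theorem~\ref{t:frequency} come
from their paper. They in turn build on Borodin and Demers~\cite{BD76}, who
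obtained recognizable families with hard-to-find solutions from
$\p\neq\npco$. Although the theorems of~\cite{HN17} speak of finding a
constant fraction of the variables, any one frozen variable of their formulas
already reveals the hard bit. So below density one half, the hardness of
finding a single frozen variable is implicit in their construction. Our
contribution concerns density one half and above, the restriction to 3CNF,
the exact characterization at the top of the range, and the matching oracle.

A later paper of the same authors~\cite{HN19} assumes only $\p\neq\np$, and
shows that deciding whether a large backbone exists can be hard. Kilby,
Slaney, Thi\'ebaux, and Walsh~\cite{KSTW05} show that backbones are hard to
approximate. In neither setting is every input recognizably guaranteed to
have a large backbone. In proof complexity,
Kraj\'{\i}\v{c}ek~\cite{Kra20,Kra25} studies the problem of finding a
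tautological disjunct, given a proof of a variable-disjoint disjunction. He
derives its hardness, even in an interactive model, from one-way permutations
secure against circuits. Finding a frozen block in a conjunction of our
blocks is a problem of the same kind.

Several of our tools are borrowed. Keeping a short list of candidates and
repeatedly pruning it is familiar from the study of sparse hard sets, for
example in the work of Ogiwara and Watanabe~\cite{OW91}.
Sivakumar~\cite{Siv99} recovers a unique satisfying assignment from the
ability to exclude values of short functions of it, and G\'al, Halevi,
Lipton, and Petrank~\cite{GHLP99} recover witnesses from partial solutions. A
recent paper on Hamming approximation of satisfying assignments~\cite{Ham26}
also uses uniquely satisfiable formulas controlled by a linear hash of a
witness prefix. The additional requirement in Theorem~\ref{t:main} is that an
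answer about any single variable, auxiliary variables included, must exclude
a candidate. Clauses (C1)--(C7) are designed to meet it. The second half of
the proof of Theorem~\ref{t:almost} adapts to disjoint pairs the fact, due to
Amir, Beigel, and Gasarch~\cite{ABG03} and Ogihara~\cite{Ogi95}, that
membership comparable sets have small circuits.

The oracle construction combines the diagonalization of Baker, Gill, and
Solovay~\cite{BGS75} with the method of conflicting certificates developed by
Rackoff~\cite{Rac82}, Blum and Impagliazzo~\cite{BI87}, and Hartmanis and
Hemachandra~\cite{HH90}. Fortnow and Rogers~\cite{FR02} apply that method to
separability, and Carleton et al.~\cite{CCH26} apply it to bounded ambiguity.

\section{Conclusions}

A recognizable family of 3CNF formulas can have all but one of its variables
frozen, with no frozen variable findable in deterministic polynomial time,
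exactly if $\p\neq\upco$. The same condition decides whether a recognizable
family of uniquely satisfiable 3CNF formulas can hide the values of all its
variables. Under $\p\neq\npco$, a guaranteed density $\alpha\geq1/2$ is
compatible with every density above $2\alpha-1$ being hard to find, and
relativizing proofs cannot do better. We leave open whether the hypothesis of
Theorem~\ref{t:tradeoff} is also necessary for its conclusion.

\appendix
\section*{Appendix: Construction of the Oracles of
Theorem~\ref{t:oracle}}

Fix $c\in\{1,2\}$ and a PSPACE-complete set $K$. The \emph{levels} are the
lengths $t_0=2$ and $t_{i+1}=2^{t_i}$. Level $t$ has $c$ \emph{regions}. If
$c=1$, the only region is $\{0,1\}^t$. If $c=2$, the regions are
$0\{0,1\}^{t-1}$ and $1\{0,1\}^{t-1}$. A set $X$ is \emph{legal} if the
length of each of its strings is a level, and at each level its strings form
a nonempty subset of a single region. The oracle will be the disjoint union
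$O=K\oplus X$ for a legal $X$. The set
\[
B_X=\{1^t\mid X\text{ contains a string of length $t$ that begins with }0\}
\]
is in $\np^O$. When $c=2$, legality puts it in $\conp^O$ as well.

\paragraph{The stages.}
We build $X$ in stages, each of which fixes finitely many further levels.
There is a stage for each clocked deterministic polynomial-time oracle
machine $M$. There is also a stage for each pair $(M,u)$, where $u$ is a
polynomial-time function into the natural numbers.

At the stage for $M$, choose a level $t$, beyond those already fixed, such
that $M$ takes fewer than $2^{t-1}$ steps on $1^t$. Fix all remaining lower
levels legally, and run $M$ on $1^t$ with level $t$ empty. The run cannot
query a higher level. Let level $t$ of $X$ consist of one unqueried string,
beginning with $1$ if $M$ accepted and with $0$ otherwise. These stages
ensure that $B_X\notin\p^O$, which proves part 1.

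At the stage for $(M,u)$, ask whether there are a legal $X'$ that agrees with
the levels fixed so far, and a formula $F$, such that relative to
$K\oplus X'$ the machine $M$ accepts $F$ and $F$ has more than $u(F)$
unfrozen variables. If so, copy enough levels of $X'$ to preserve both facts.
If not, do nothing.

Now let $A$ and $u$ be as in part 2, and let $M$ decide $A$ relative to $O$.
The answer at stage $(M,u)$ must have been no. Thus:
\begin{quote}
$(\dagger)$ For each legal $X'$ that agrees with $X$ on the levels fixed
before stage $(M,u)$, each formula $F$ accepted by $M$ relative to
$K\oplus X'$ has at most $u(F)$ unfrozen variables relative to $K\oplus X'$.
\end{quote}

\paragraph{The algorithm.}
Let $F\in A$. Let $p\geq\max(|F|,2)$ be a polynomial in $|F|$ that bounds the
running time of $M$, and let $t$ be the largest level that is at most $p$.
Neither $M$ on input $F$ nor an evaluation of $F$ can query a higher level.
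For all but finitely many $F$, which we handle by a table, level $t$ was not
fixed before stage $(M,u)$. The lower levels are at most $\log_2p$, so we
learn them completely by querying. If $2^{t-1}\leq9p^4$, we learn level $t$
as well, and use $K$ to compute the set of all frozen variables. So assume
$2^{t-1}>9p^4$.

Run $M$ on $F$ and record its queries. For each region $R$ of level $t$ we
will compute a set $U_R$ of at most $u(F)$ variables. If the run has found a
member of $X$ of length $t$ outside $R$, put $U_R=\emptyset$. Otherwise
proceed as follows.

A \emph{certificate} for a variable $v$ is a partial function $\kappa$ from
$R$ to $\{0,1\}$, defined on at most $2p$ strings, with the following
property. Answer queries to $X$ by $\kappa$ inside $R$, by $0$ on the rest of
level $t$, and truthfully at other lengths, and answer queries to $K$
truthfully. Then some two assignments that differ on $v$ both satisfy $F$,
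and their evaluations query no string of $R$ outside the domain of $\kappa$.

We maintain a partial function $\rho$ on $R$ that records true answers of
$X$, starting with those obtained in the run of $M$. A certificate is
\emph{live} if it is consistent with $\rho$. Repeat the following round.
\begin{enumerate}
\item Let $U$ be the set of variables that have a live certificate. If
$|U|\leq u(F)$, put $U_R=U$ and stop.
\item Choose a maximal collection of mutually consistent live certificates,
with at most one for each variable.
\item Query all strings in their domains, and add the answers to $\rho$.
\end{enumerate}
Steps 1 and 2 can be done in polynomial space from $F$, $\rho$, and the table
of lower levels, and their outputs have polynomial length. So with $K$ they
take polynomial time. The algorithm outputs the variables of $F$ that lie in
no $U_R$. There are at least $n(F)-c\,u(F)$ of them.

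\paragraph{Correctness.}
Let $R$ be the region that contains level $t$ of $X$. Each unfrozen variable
has a certificate that agrees with $X$, obtained by evaluating $F$ on two
satisfying assignments that differ on it. That certificate always stays live,
so the variable belongs to $U_R$. Hence the output is a backbone.

\paragraph{Running time.}
Fix a region $R$ for which rounds are run. Give a variable weight $0$ if it
has no live certificate. Otherwise its weight is one plus the largest number
of strings outside the domain of $\rho$ on which one of its live certificates
is defined. Weights never increase, and their sum is initially at most
$p(2p+1)\leq3p^2$. We show that each completed round among the first $3p^2+1$
lowers the sum. It follows that at most $3p^2$ rounds are completed.

Each round adds at most $2p^2$ strings to the domain of $\rho$. So in step 2
of such a round, $\rho$ and the chosen certificates together are defined on
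at most $p+(3p^2+1)2p^2\leq9p^4<|R|$ strings. Let $X'$ agree with $X$ except
at level $t$. At that level let it consist of the strings to which $\rho$ or
a chosen certificate assigns $1$, together with one string of $R$ on which
none of them is defined. Then $X'$ is legal. The machine $M$ accepts $F$
relative to $K\oplus X'$, since it receives the same answers as before. Each
variable for which a certificate was chosen is unfrozen relative to
$K\oplus X'$. By $(\dagger)$, there are at most $u(F)$ such variables.

Since $|U|>u(F)$, no certificate was chosen for some $v\in U$. By maximality,
each live certificate for $v$ disagrees with a chosen certificate on some
string. Both are consistent with $\rho$, so that string is outside the domain
of $\rho$, and step 3 queries it. Thus each live certificate for $v$ either
ceases to be live or has fewer strings outside the domain of $\rho$ than
before. The weight of $v$ drops, as required. This completes the proof of
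Theorem~\ref{t:oracle}.\qed

\end{document}
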